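# Counting Edwards–Erdős Cuts for Fixed-point Grover Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every connected graph with $n$ vertices and $m$ edges has a cut of size at least $\frac m2+\frac{n-1}4$. We ask how few such cuts there can be. Their proportion $\lambda$ among all cuts determines the cost of finding one by Grover-type search. We prove that the minimum number of these cuts is $\Theta(3^{n/2})$, so that the minimum of $\lambda$ is $\Theta((3/4)^{n/2})$. For minimum degree $\delta$ we prove $\lambda\ge(c/\sqrt\delta)^{n/\delta}$, which is optimal up to the absolute constant $c$. For minimum degree at least $\gamma n$, the minimum of $\lambda$ is $n^{-\lfloor1/\gamma\rfloor/2+o(1)}$.

It follows that Fixed-point Grover Search needs $\Theta((4/3)^{n/4})$ queries to reach the Edwards–Erdős bound in the worst case. A criterion of Nagy et al. for the efficiency of this search holds for all connected graphs of minimum degree at least $\gamma n$ exactly when $\gamma>1/16$. We also find the worst-case exponent for the thresholds between $m/2$ and the Edwards–Erdős bound.

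## 1. Introduction

In [6], Edwards proved that a connected graph with $n$ vertices and $m$ edges has a cut with at least $\frac m2+\frac{n-1}4$ edges. This is the Edwards–Erdős bound, and it is tight for cliques of odd order. It has several short proofs [3, 7], a linear-time algorithm [15], and a fixed-parameter algorithm for exceeding it [4]. All of these are concerned with finding one good cut.

The cost of a Grover-type method depends instead on the number of good cuts. Nagy, Park, Zhang, Acharya, and Khan [14] designed a marker oracle for Quadratic Unconstrained Binary Optimization (QUBO) that has depth $O(\log n)$ for cut functions. They combined it with the Fixed-point Grover Search (FPGS) of Yoder, Low, and Chuang [17]. If a proportion $\lambda$ of all cuts reach the Edwards–Erdős bound, their method finds one in depth $O(\log(n)/\sqrt\lambda)$. They remark that this is below the $O(n^4)$ running time of [4] when
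$$\frac{\log^2 n}{n^8}=o(\lambda), \tag{1.1}$$
and they do not estimate $\lambda$. This suggests an extremal question that we have not found in the literature: *how few cuts of a connected graph can reach the Edwards–Erdős bound?*

This paper answers the question up to a constant factor. The answer is $\Theta(3^{n/2})$, and it is attained by triangles glued at a vertex (Theorem 3.3). We then show that large degrees force many more good cuts, namely $\lambda\ge(c/\sqrt\delta)^{n/\delta}$ for minimum degree $\delta$ (Theorem 4.4). This bound is uniform in $n$ and $\delta$, and it leads to the exact polynomial exponent at every linear minimum degree (Theorem 4.5).

The two main proofs are independent. The first combines a parity ordering of the vertices with a submartingale. The second is a second moment argument over random greedy matchings, in which a vertex is withdrawn once it has become more useful unmatched. The closest earlier result that we know is the theorem of Lee and Seo [11] that cliques minimize antiferromagnetic partition functions. We discuss it in Section 6.

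**Organization of the paper:** Section 2 fixes notation and gives the extremal examples. Section 3 treats all connected graphs, and Section 4 treats graphs of given minimum degree. Section 5 derives the consequences for FPGS. Section 6 compares the results with earlier bounds.

## 2. Graph cuts and marked ratios

Throughout, $G=(V,E)$ is a simple connected graph with $n\ge2$ vertices and $m$ edges. We write $N(v)$ for the neighborhood of $v$, $d_v$ for its degree, and $\delta$ for the minimum degree. A configuration $\sigma\in\{\pm1\}^V$ defines a cut of size $f(\sigma)$, and we set
$$X(\sigma):=2f(\sigma)-m=-\sum_{uv\in E}\sigma_u\sigma_v .$$
We call $\sigma$ *marked* if it reaches the Edwards–Erdős bound, that is, if $X(\sigma)\ge\frac{n-1}2$. The *marked ratio* $\lambda(G)$ is the probability that a uniform $\sigma$ is marked.

Both proofs use the following standard fourth moment estimate. Estimates of this kind were applied to optimization above the average in [1].

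**Lemma 2.1.** *Let $P$ be a polynomial of degree at most two in independent $\pm1$ variables whose means lie in $[-\frac12,\frac12]$. Then $\mathbb P(P\ge\mathbb EP)\ge c_0:=72^{-2}$.*

*Proof.* We may assume that $Q:=P-\mathbb EP$ is nonzero. The general hypercontractivity theorem [16, Chapter 10] gives $\|Q\|_4\le(\sqrt3\,p^{-1/4})^{\deg Q}\|Q\|_2$ when each variable takes each of its values with probability at least $p$. With $p=\frac14$ we get $\|Q\|_4\le6\|Q\|_2$, and Hölder's inequality gives $\|Q\|_2\le36\|Q\|_1$. Finally, $\frac12\|Q\|_1=\mathbb EQ_+\le\|Q\|_2\,\mathbb P(Q>0)^{1/2}$. ∎

We also use the fact that a sum of $s$ independent uniform signs takes any given value with probability at most $1/\sqrt s$.

### 2.1. Graphs with few marked configurations

Let $\delta$ be even, and glue $k$ copies of $K_{\delta+1}$ at a common vertex, so that $n=k\delta+1$. A copy whose spins sum to $S$ contributes $(\delta+1-S^2)/2\le\delta/2$ to $X$. Hence $\sigma$ is marked exactly when $|S|=1$ in every copy. These events are independent given the spin of the common vertex, so
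$$\lambda=\left(2^{-\delta}\binom{\delta+1}{\delta/2}\right)^{k}\le\left(\frac2{\sqrt\delta}\right)^{(n-1)/\delta}\le\left(\frac4{\sqrt\delta}\right)^{n/\delta}. \tag{2.1}$$

For $\delta=2$ this is the friendship graph, with $\lambda=(3/4)^{(n-1)/2}$. For even $n$, attach a pendant edge to the friendship graph on $n-1$ vertices. A marked configuration must cut that edge and split every triangle, so $\lambda=\frac12(3/4)^{(n-2)/2}$.

## 3. The marked ratio of connected graphs

### 3.1. An ordering with odd fields

A vertex with an odd number of previously placed neighbors can always be placed so as to increase $X$. This observation and decompositions into induced stars are classical tools for proving Edwards's bound; cf. [3, 7]. We need an ordering in which every vertex but one has this parity.

**Lemma 3.1.** *There is a partition $V=B_0\cup B_1\cup\dots\cup B_L$ in which $B_0$ is a single vertex and, for $k\ge1$:*

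1. *$B_k$ is a single vertex or a pair of adjacent vertices;*
2. *each vertex of $B_k$ has an odd number of neighbors in $B_0\cup\dots\cup B_{k-1}$.*

*Proof.* Take a depth-first search tree, so that every edge of $G$ joins an ancestor to a descendant. Call a non-root vertex *even* or *odd* according to the parity of the number of its neighbors that are its ancestors. Working upward from the leaves, call a vertex a *satellite* if it is even and none of its children is a satellite.

Each non-satellite $v$, together with its satellite children, forms a *group* with center $v$. The children of the root are odd, so the root is a group by itself, which we take as $B_0$. List the groups in nondecreasing order of the depth of their centers.

Consider a group with a non-root center $v$. Every proper ancestor of $v$ lies in an earlier group. Every descendant of $v$ outside the group lies in a later group. A satellite of this group has an even number of neighbors among its ancestors, and one of them is $v$. It therefore has an odd number of neighbors in earlier groups. The satellites are siblings, hence pairwise nonadjacent, so we can list them as singleton blocks.

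If the group has no satellite, then $v$ is odd, and we list it as a singleton. Otherwise, count the neighbors of $v$ among all vertices listed so far. If the count is odd, list $v$ as a singleton. If it is even, add $v$ to the block of its last satellite. Since that satellite is adjacent to $v$, condition 2 holds for $v$. ∎

Reveal the spins one block at a time. Let $y_k$ be the contribution to $X$ of the edges whose last endpoint is revealed in step $k$, so that $X=y_1+\dots+y_L$. Given the earlier spins,
$$y_k=a\sigma_u\ \text{ if }B_k=\{u\},\qquad y_k=a\sigma_u+a'\sigma_v-\sigma_u\sigma_v\ \text{ if }B_k=\{u,v\}, \tag{3.1}$$
where the fields $a$ and $a'$ are odd integers. For a pair with $|a|=|a'|=1$, the three terms are signs with a fixed product. The four values of $y_k$ are then either $(1,1,1,-3)$ or $(3,-1,-1,-1)$.

### 3.2. The sharp bound

Define a nondecreasing function $g:\mathbb Z\to[0,1]$ by
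$$g(i):=0\ \text{ for }i<0,\qquad g(i):=\exp\left(-\frac{((250-i)_+)^2}{1000}\right)\ \text{ for }i\ge0 .$$

**Lemma 3.2.** *Let $y$ be as in (3.1), for a block $B$ with uniform spins, and let $\bar y:=\min(y,5)$. For every $i\in\mathbb Z$,*
$$\mathbb E\left[(4/3)^{\bar y}\,g\big(i+2\bar y-|B|\big)\right]\ge g(i).$$

*Proof.* We may assume $i\ge0$.

Suppose first that some field has absolute value at least $3$, say $|a|\ge3$, and consider the outcomes with $\sigma_u=\operatorname{sgn}a$. For a pair, the coefficient $a'-\sigma_u$ of $\sigma_v$ is then a fixed even integer. If $B$ is a singleton, or if this coefficient is zero, then $y\ge3$ with probability at least $\frac12$. Otherwise $y\ge5$ with probability at least $\frac14$. The claim follows because $g$ is nondecreasing and
$$\tfrac12(4/3)^3=\tfrac{32}{27}>1,\qquad\tfrac14(4/3)^5=\tfrac{256}{243}>1 .$$

For a pair with values $(1,1,1,-3)$, the three outcomes with $y=1$ contribute exactly $g(i)$.

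The remaining cases are a singleton with $|a|=1$ and a pair with values $(3,-1,-1,-1)$. For these we must show
$$\tfrac23g(i+1)+\tfrac38g(i-3)\ge g(i),\qquad\tfrac{16}{27}g(i+4)+\tfrac9{16}g(i-4)\ge g(i). \tag{3.2}$$
Put $z:=\exp((250-i)_+/500)$. The inequality $((x-j)_+)^2\le(x_+-j)^2$ gives
$$g(i+j)\ge g(i)\,z^je^{-j^2/1000}\qquad\text{whenever }i+j\ge0 .$$
If $i\le3$, then $z\ge e^{0.494}$, and the first term alone suffices in each inequality of (3.2). If $i\ge4$, both follow from the AM–GM inequality:
$$\tfrac23z+\tfrac38z^{-3}\ge\left(\tfrac{256}{243}\right)^{1/4}>e^{0.009},\qquad\tfrac{16}{27}z^4+\tfrac9{16}z^{-4}\ge\tfrac2{\sqrt3}>e^{0.016}.\qquad∎$$

**Theorem 3.3.** *There is an absolute constant $c>0$ such that, for every $n\ge2$,*
$$c\,(3/4)^{n/2}\le\min_G\lambda(G)\le(3/4)^{(n-1)/2},$$
*where $G$ ranges over the connected graphs on $n$ vertices. Thus the minimum number of cuts that reach the Edwards–Erdős bound is $\Theta(3^{n/2})$.*

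*Proof.* The upper bound was shown in Section 2.1. For the lower bound, set
$$S_k:=\sum_{j=1}^k\min(y_j,5),\qquad F_k:=(4/3)^{S_k}\,g\Big(2S_k-\sum_{j=1}^k|B_j|\Big).$$
By Lemma 3.2, $(F_k)$ is a submartingale with $F_0=g(0)$.

Let $\mathcal S$ be the event that $S_k\ge\frac{n-1}2$ for some $k$. Let $T$ be the first such $k$, with $T=L$ if there is none. Outside $\mathcal S$ we have $2S_L-(n-1)<0$, so $F_T=0$. On $\mathcal S$ we have $F_T\le(4/3)^{(n-1)/2+5}$. Optional stopping gives
$$\mathbb P(\mathcal S)\ge g(0)\,(3/4)^{(n-1)/2+5}.$$

Now condition on the spins revealed up to time $T$, on the event $\mathcal S$. Then $X$ is a polynomial of degree at most two in the remaining uniform spins. Its mean is $y_1+\dots+y_T\ge S_T\ge\frac{n-1}2$. Lemma 2.1 gives $\lambda(G)\ge c_0\,\mathbb P(\mathcal S)$. ∎

**Remark 3.4.** The proof does not use the signs of the couplings. The same lower bound holds for every Ising objective $X=\sum_{uv\in E}J_{uv}\sigma_u\sigma_v$ with $J_{uv}=\pm1$ on a connected graph.

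### 3.3. Lower thresholds

An adaptive search raises its threshold gradually, so smaller thresholds are also relevant. For $0<\alpha<\frac12$, let $\lambda_\alpha(G):=\mathbb P(X\ge\alpha(n-1))$. Write $\mathrm{KL}(p\|p')$ for the relative entropy of two Bernoulli laws, and put
$$I(\alpha):=\max\left\{\mathrm{KL}\left(\tfrac{1+\alpha}2\,\Big\|\,\tfrac12\right),\ \tfrac12\,\mathrm{KL}\left(\tfrac{1-2\alpha}4\,\Big\|\,\tfrac14\right)\right\}.$$

**Theorem 3.5.** *For fixed $\alpha\in(0,\frac12)$, the minimum of $\lambda_\alpha(G)$ over connected graphs on $n$ vertices is $e^{-nI(\alpha)+o(n)}$.*

*Proof.* On a tree, $X$ is a sum of independent uniform signs. On a friendship graph, it is a sum of independent variables that equal $-3$ with probability $\frac14$ and $1$ otherwise. A pendant edge changes $X$ by at most one. Chernoff's bound for these examples gives the upper bound.

For the lower bound, fix $\alpha'\in(\alpha,\frac12)$ and define a law $\mu$ block by block.

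- For a singleton, make $y_k$ positive with probability $(1+\alpha')/2$.
- For a pair with some value at most $-3$, give one such assignment probability $(1-2\alpha')/4$.
- By (3.1), any other pair has values $(3,-1,-1,-1)$. Give the value $3$ probability $(1+2\alpha')/4$.

For a pair, the other three assignments share the remaining probability equally.

The values of $y_k$ sum to zero, so in each case its conditional mean under $\mu$ is at least $\alpha'|B_k|$. The conditional relative entropy from the uniform law is at most $|B_k|I(\alpha')$. In the third case this uses $\mathrm{KL}(\frac14+x\|\frac14)\le\mathrm{KL}(\frac14-x\|\frac14)$ for $0\le x\le\frac14$, which holds because the second derivative $1/(p(1-p))$ decreases on $(0,\frac12]$.

Since $X\le n^2$ and $\mathbb E_\mu X\ge\alpha'(n-1)$, we have $\mu(X\ge\alpha(n-1))=\Omega(1/n)$. The log-density $\ln(2^n\mu(\sigma))$ is a sum of at most $n$ bounded terms, whose conditional means add up to at most $nI(\alpha')$. By Azuma's inequality it exceeds $nI(\alpha')+n^{2/3}$ with $\mu$-probability $e^{-\Omega(n^{1/3})}$. Hence
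$$\lambda_\alpha(G)\ge\Omega(1/n)\,e^{-nI(\alpha')-n^{2/3}},$$
uniformly in $G$. Now let $\alpha'\downarrow\alpha$. ∎

**Remark 3.6.** Numerically, the two terms of $I$ cross at $\alpha\approx0.476$. Trees give the worst exponent over most of the range, and triangles take over just below the Edwards–Erdős threshold.

## 4. The marked ratio and the minimum degree

Call $\sigma$ *compatible* with a matching $M$ if it cuts every edge of $M$. A uniform compatible configuration has $\mathbb EX=|M|$, which is a classical source of large cuts [9]. One matching has few compatible configurations, so we average over a random matching and control the overlaps by a second moment.

Throughout this section, $q:=n/\delta\ge1$. We fix the absolute constants
$$\eta:=c_0/16,\qquad\beta:=16/\eta,\qquad\theta:=\beta^{-4},\qquad w_0:=4\beta^2 .$$

### 4.1. A random matching with retirement

Each vertex is *active*, *matched*, or *retired*. Given the current matching $M$ and an active vertex $v$, let $r_v$ be the number of active neighbors of $v$, and let
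$$w_v:=1+d_v-2\,\#\{e\in M:\text{both ends of }e\text{ lie in }N(v)\}.$$
Say that $v$ *splits* an edge if exactly one end of that edge lies in $N(v)$. Sorting the neighbors of $v$ by their state gives
$$w_v=1+r_v+\#\{\text{retired neighbors of }v\}+\#\{\text{edges of }M\text{ split by }v\}. \tag{4.1}$$

The process runs as follows.

- **Start.** All vertices are active, and $M=\emptyset$.
- **Retire.** While some active $v$ has $r_v<\theta w_v$, retire the first such vertex in a fixed order and record $\omega_v:=w_v$.
- **Draw.** If no vertex is active, stop. Otherwise choose a uniformly random edge with two active ends, add it to $M$, declare its ends matched, and return to **Retire**.

At a draw, every active vertex has $r_v\ge\theta w_v>0$, so an edge is available. Let $n_j$ and $m_j$ be the numbers of vertices and edges of the graph induced by the active vertices just before the $j$th draw. From now on, $M$ denotes the final matching and $U$ the final set of retired vertices, so that $n=2|M|+|U|$. Set
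$$K:=\sum_j\frac{n_j}{2m_j},\qquad R:=\sum_{v\in U}\frac1{\omega_v}.$$
We will see that $K$ bounds the cost of overlaps and $R$ bounds the cost of unmatched vertices.

For matchings $M$ and $M'$, let $\operatorname{cyc}(M,M')$ be the number of cycles in their multigraph union. A common edge counts as a cycle of length two.

**Lemma 4.1.** *For every fixed matching $M'$, we have $\mathbb E\big[e^{-K}2^{\operatorname{cyc}(M,M')}\big]\le1$.*

*Proof.* The union of $M'$ with the current matching consists of disjoint paths and cycles. A draw creates a cycle only if it joins the two ends of a path. These pairs of ends are disjoint, so at most $n_j/2$ of the $m_j$ available edges do this. The $j$th draw therefore multiplies $2^{\operatorname{cyc}}$ by a factor whose conditional mean is at most $1+\frac{n_j}{2m_j}\le e^{n_j/(2m_j)}$. So the product in the statement, evaluated along the process, is a supermartingale that starts at $1$. ∎

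**Lemma 4.2.** *For every $\kappa\ge2/\theta$,*
$$\mathbb E[2K+\kappa R]\le\sum_{v\in V}\frac{\ln(d_v+1)+\kappa}{d_v+1}.$$

*Proof.* The function $\varphi(w):=(\ln w+\kappa)/w$ is decreasing for $w\ge1$. Consider the potential
$$\Psi:=\sum_{v\text{ active}}\varphi(w_v)+\sum_{v\text{ retired}}\varphi(\omega_v).$$
It starts at the right-hand side of the claim, ends at a value of at least $\kappa R$, and is unchanged by retirements. It suffices to show that the $j$th draw changes the term of each active vertex by at most $-1/m_j$ in conditional expectation.

Fix an active $v$, and write $r=r_v$, $w=w_v$, and $\Lambda=\ln w+\kappa$. Note that $r\Lambda/w\ge\theta\kappa\ge2$. Exactly $r$ of the available edges match $v$. At most $\binom r2$ others lower $w$ by two, and the rest leave the term unchanged. If $r=1$, the expected change is $-\Lambda/(wm_j)\le-2/m_j$.

If $r\ge2$, then $w\ge r+1\ge3$ by (4.1). Since $\ln\frac w{w-2}\ge\frac2{w-1}$,
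$$0\le\varphi(w-2)-\varphi(w)\le\frac{2\Lambda}{w(w-2)}-\frac2{(w-1)(w-2)}.$$
Put $t:=\frac{r-1}{w-2}$. Then $0<t\le1$ and $\frac r{w-1}\ge t$. The expected change, multiplied by $m_j$, is at most
$$-\frac{r\Lambda}w+\binom r2\big(\varphi(w-2)-\varphi(w)\big)\le-\frac{r\Lambda}w(1-t)-\frac{rt}{w-1}\le-2(1-t)-t^2\le-1.\qquad∎$$

### 4.2. Compensating for the retired vertices

The matching contributes only $(n-|U|)/2$ to $X$. The next lemma recovers the missing amount. Its proof is the only place in this section where connectivity is used.

**Lemma 4.3.** *There is an absolute constant $C_1$ with the following property. For every outcome of the process there is a matching $M^\circ\subseteq M$ such that a uniform configuration compatible with $M^\circ$ is marked with probability at least $e^{-C_1(R+q)}$.*

*Proof.* Let $Z:=\{v\in U:\omega_v\ge w_0\}$. By the definition of $R$, we have $|U\setminus Z|\le w_0R$.

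**Case 1: $|Z|\le|U|/2$.** In this case $|U|\le2w_0R$.

We first use the usual packing argument for minimum degree; cf. [8]. Start with any vertex as a center. While some vertex has distance at least $3$ from the set of centers, choose one at distance exactly $3$ as a new center, and keep a shortest path from it to the earlier centers. The centers have disjoint closed neighborhoods, so there are at most $q$ of them. With the paths, they form a connected set $D_0$ of size at most $3q$, and every vertex is within distance $2$ of $D_0$.

Add each vertex of $U$ to $D_0$, with one intermediate vertex if needed. Then add the $M$-partner of every matched vertex in the resulting set. This gives a set $D\supseteq U$ such that $G[D]$ is connected and $|D|\le6q+4|U|$. Let $M^\circ$ consist of the edges of $M$ outside $D$. It is a perfect matching of $V\setminus D$.

By Edwards's theorem, there is an assignment on $D$ for which the edges of $G[D]$ contribute at least $(|D|-1)/2$ to $X$. It occurs with probability $2^{-|D|}$. Given this assignment, $X$ has degree at most two in the independent orientations of the edges of $M^\circ$, and its mean is at least
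$$\frac{|D|-1}2+\frac{n-|D|}2=\frac{n-1}2 .$$
By Lemma 2.1, the probability of being marked is at least $c_0\,2^{-6q-8w_0R}$.

**Case 2: $|Z|>|U|/2$.** Take $M^\circ=M$. It suffices to obtain $X\ge|M|+|Z|$, since this number exceeds $n/2$.

*The graph on $Z$ is sparse.* A vertex $v\in Z$ has fewer than $\theta\omega_v$ neighbors that retire after it, because they were active when it retired. By (4.1), it has at most $\omega_v$ neighbors that retired before it. Writing each edge of $G[Z]$ as $uv$ with $u$ retired first, we get
$$\sum_{uv\in E(G[Z])}\frac1{\sqrt{\omega_u\omega_v}}\le\frac12\sum_{uv\in E(G[Z])}\left(\frac{\theta^{-1/2}}{\omega_u}+\frac{\theta^{1/2}}{\omega_v}\right)\le\sqrt\theta\,|Z|. \tag{4.2}$$

*Many vertices of $Z$ see a random field.* When $v\in Z$ retires, the last two terms of (4.1) add up to at least $(1-\theta)\omega_v-1\ge\omega_v/2$. Choose a uniformly random subset $Y_0\subseteq Z$. Let $Y$ consist of those $v\in Y_0$ for which at least half of the previously retired neighbors lie outside $Y_0$. Each $v\in Z$ belongs to $Y$ with probability at least $\frac14$. We can therefore fix a choice with $|Y|\ge|Z|/4$.

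For $v\in Y$, put $h_v:=-\sum_{u\in N(v)\setminus Y}\sigma_u$. In a compatible configuration, the edges of $M$ inside $N(v)$ cancel in this sum. Each edge of $M$ split by $v$, and each neighbor in $U\setminus Y$, contributes an independent uniform sign. So $h_v$ is a sum of at least $\omega_v/4$ such signs. Its parity is fixed, and hence
$$\mathbb P\big(|h_v|<\eta\sqrt{\omega_v}\big)\le\big(\eta\sqrt{\omega_v}+1\big)\frac2{\sqrt{\omega_v}}\le4\eta .$$
By Markov's inequality, except with probability $8\eta=c_0/2$, at least half of the vertices of $Y$ have $|h_v|\ge\eta\sqrt{\omega_v}$. In that event,
$$\sum_{v\in Y}\frac{|h_v|}{\sqrt{\omega_v}}\ge\frac{\eta|Z|}8. \tag{4.3}$$

Now write
$$X=|M|+X_0+\sum_{v\in Y}h_v\sigma_v-\sum_{uv\in E(G[Y])}\sigma_u\sigma_v,$$
where $X_0$ is the contribution of the edges of $G-Y$ that are not in $M$. This is a polynomial of mean zero and degree at most two in independent uniform signs. By Lemma 2.1, both $X_0\ge0$ and (4.3) hold with probability at least $c_0/2$. Fix spins outside $Y$ for which both hold.

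*A small bias recovers the missing amount.* Let $\nu$ be the product law on the spins of $Y$ with means $b_v:=\beta\operatorname{sgn}(h_v)/\sqrt{\omega_v}$. Since $\omega_v\ge w_0$, we have $|b_v|\le\frac12$. By (4.2) and (4.3),
$$\mathbb E_\nu X\ge|M|+\frac{\beta\eta}8|Z|-\beta^2\sqrt\theta\,|Z|=|M|+|Z|.$$
Lemma 2.1 shows that the configuration is marked with $\nu$-probability at least $c_0$. The density of $\nu$ with respect to the uniform law has second moment $\prod_{v\in Y}(1+b_v^2)\le e^{\beta^2R}$. By the Cauchy–Schwarz inequality, the uniform conditional probability of being marked is at least $c_0^2e^{-\beta^2R}$. The overall probability is thus at least $\frac12c_0^3e^{-\beta^2R}$.

Since $q\ge1$, the bounds in both cases have the required form. ∎

### 4.3. The second moment

**Theorem 4.4.** *There are absolute constants $C,c>0$ such that every connected graph with $n$ vertices and minimum degree $\delta$ satisfies*
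$$\lambda(G)\ \ge\ e^{-Cn/\delta}\prod_{v\in V}(d_v+1)^{-\frac1{2(d_v+1)}}\ \ge\ \left(\frac c{\sqrt\delta}\right)^{n/\delta}.$$
*By (2.1), the last bound is optimal up to the value of $c$ whenever $\delta$ is even and divides $n-1$.*

*Proof.* The uniform law on the configurations compatible with a matching $M$ has density $\rho_M(\sigma):=\prod_{uv\in M}(1-\sigma_u\sigma_v)$. For any two matchings,
$$\mathbb E_\sigma[\rho_M\rho_{M'}]=2^{\operatorname{cyc}(M,M')}. \tag{4.4}$$
Indeed, the terms of the expanded product with nonzero mean correspond to unions of cycles. Every such cycle has even length, so each of these terms equals $1$.

For an outcome of the process, take $M^\circ$ from Lemma 4.3 and put $p:=e^{-C_1(R+q)}$. Averaging over the process, define
$$H(\sigma):=\mathbb E\big[e^{-K}p\,\rho_{M^\circ}(\sigma)\big],\qquad\Gamma:=\mathbb E\big[e^{-K}p^2\big].$$
Lemma 4.3 gives $\mathbb E_\sigma[H\,\mathbf 1_{\text{marked}}]\ge\Gamma$.

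Let primes denote an independent run. Deleting edges cannot create cycles, so $\operatorname{cyc}(M^\circ,M'^\circ)\le\operatorname{cyc}(M,M')$. We apply (4.4), then $pp'\le(p^2+p'^2)/2$ and the symmetry between the two runs, and then Lemma 4.1:
$$\mathbb E_\sigma[H^2]\le\mathbb E\big[e^{-K-K'}pp'\,2^{\operatorname{cyc}(M,M')}\big]\le\mathbb E\big[e^{-K'}p'^2\cdot e^{-K}2^{\operatorname{cyc}(M,M')}\big]\le\Gamma .$$
The Cauchy–Schwarz inequality now gives $\lambda(G)\ge\Gamma^2/\Gamma=\Gamma$.

Take $\kappa:=\max(2/\theta,4C_1)$. By Jensen's inequality and Lemma 4.2,
$$\ln\frac1{\lambda(G)}\le\mathbb E[K+2C_1R]+2C_1q\le\sum_{v\in V}\frac{\ln(d_v+1)}{2(d_v+1)}+\left(\frac\kappa2+2C_1\right)q .$$
This is the first inequality. The second follows because $(\ln w+1)/w$ decreases for $w\ge1$, so that $\frac{\ln(d_v+1)}{d_v+1}\le\frac{\ln\delta+1}\delta$. ∎

### 4.4. Dense graphs

For $\delta\ge\gamma n$, Theorem 4.4 gives $\lambda=\Omega_\gamma(n^{-1/(2\gamma)})$. The true exponent is a step function of $\gamma$.

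**Theorem 4.5.** *Fix $\gamma\in(0,1)$, and let $k:=\lfloor1/\gamma\rfloor$. The minimum of $\lambda(G)$ over connected graphs with $n$ vertices and minimum degree at least $\gamma n$ is at least $n^{-k/2-o(1)}$ and at most $O_\gamma(n^{-k/2})$.*

*Proof. Upper bound.* Make four vertices adjacent to all other vertices. Divide the rest into $k$ cliques of nearly equal size, with no edges between the cliques. For $k=1$ this is $K_n$. For $k\ge2$ the minimum degree is $3+\lfloor(n-4)/k\rfloor\ge n/k\ge\gamma n$.

Let $S_0$ be the spin sum of the four vertices, and let $S_1,\dots,S_k$ be the spin sums of the cliques. Then
$$n-2X=\sum_{i=1}^k(S_i+S_0)^2-(k-1)S_0^2 .$$
A marked configuration has $n-2X\le1$, and hence $|S_i|\le4+4\sqrt k$ for all $i$. This has probability $O_\gamma(n^{-k/2})$.

*Lower bound.* Suppose that for some $\varepsilon>0$ a sequence of such graphs, with $n\to\infty$, has $\lambda\le n^{-k/2-\varepsilon}$. Let $A$ denote the adjacency matrix. By the theory of graph limits [12, Chapter 11], a subsequence converges to a graphon $W:[0,1]^2\to[0,1]$, and along this subsequence:

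- $2m/n^2\to\iint W$;
- for each $j$, the $j$th largest and $j$th smallest eigenvalues of $A/n$ converge to those of the integral operator $W$;
- the empirical law of $d_v/n$ converges to the law of $d_W(x):=\int W(x,y)\,dy$, since its moments are star densities.

Let $(a_i)$ be the nonzero eigenvalues of $W$, with orthonormal eigenfunctions $(\psi_i)$. For independent standard Gaussians $\xi_0,\xi_1,\dots$, we have the convergence in law
$$-\frac{2X}n=\frac{\sigma^{\mathsf T}A\sigma}n\ \Longrightarrow\ \Xi:=s\,\xi_0+\sum_{i\ge1}a_i(\xi_i^2-1),\qquad s^2:=2\iint(W-W^2).$$
Limits of this form are known; see [2]. To derive this one, note that $\sigma^{\mathsf T}A\sigma/n$ is multilinear of degree two, with bounded variance and influences $O(1/n)$. By the invariance principle [13], replacing the signs by Gaussians does not change its limiting law. Since $\operatorname{tr}A=0$, the Gaussian form has the law of $\sum_j\mu_j(\xi_j^2-1)$, where the $\mu_j$ are the eigenvalues of $A/n$. The large eigenvalues converge to the $a_i$. By the central limit theorem the others contribute an independent Gaussian, whose variance is $s^2$ because $\sum\mu_j^2\to\iint W$ and $\sum a_i^2=\iint W^2$.

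Since $\lambda\to0$, we have $\mathbb P(\Xi<-1)=0$. This forces $s=0$ and $a_i>0$ for all $i$, as otherwise $\Xi$ would be unbounded below. It also forces $\sum a_i\le1$. Otherwise some finite partial sum of the series would be below $-1$ with positive probability, and the independent centered remainder is nonpositive with positive probability.

Thus $W$ is $\{0,1\}$-valued almost everywhere. Moreover, $\Phi(x):=(\sqrt{a_i}\,\psi_i(x))_i$ lies in $\ell^2$ for almost every $x$, and $W(x,y)=\langle\Phi(x),\Phi(y)\rangle$ almost everywhere. By continuity, any two points in the support of the law of $\Phi$, equal or not, have inner product $0$ or $1$. The support therefore consists of orthonormal vectors and possibly zero.

Since $d_W\ge\gamma$ almost everywhere, zero carries no mass. So, up to null sets, $[0,1]$ is partitioned into classes with $W=1$ within classes and $W=0$ between them. On each class, $d_W$ equals the measure of that class. Each class thus has measure at least $\gamma$, and
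$$\sum_{v\in V}\frac1{d_v+1}\ \longrightarrow\ \int_0^1\frac{dx}{d_W(x)}=\#\{\text{classes}\}\le k .$$
As $d_v+1\le n$, the first inequality of Theorem 4.4 gives $\lambda\ge n^{-k/2-o(1)}$, a contradiction. ∎

## 5. Fixed-point Grover Search for Edwards–Erdős cuts

Given a lower bound $\lambda_0\le\lambda$, FPGS finds a marked configuration with probability at least $\frac23$ using $O(\lambda_0^{-1/2})$ queries [17]. Conversely, a marker call preserves the norm of the marked component, and a phase shift about the uniform state changes that norm by at most $2\sqrt\lambda$. So $l$ iterations succeed with probability at most $(2l+1)^2\lambda$, whatever phases are used. Our lower bounds on $\lambda$ depend only on $n$ and $\delta$, so they can serve as $\lambda_0$. Theorems 3.3, 4.4, and 4.5 give the following.

**Theorem 5.1.** *Consider the number of FPGS queries needed to reach the Edwards–Erdős bound with probability $\frac23$, starting from the uniform superposition, on connected graphs with $n$ vertices.*

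1. *Its worst case is $\Theta((4/3)^{n/4})$.*
2. *For minimum degree $\delta$ it is at most $(C\delta)^{n/(4\delta)}$, with $C$ an absolute constant.*
3. *For fixed $\gamma\in(0,1)$, its worst case over graphs of minimum degree at least $\gamma n$ is $n^{\lfloor1/\gamma\rfloor/4+o(1)}$.*

*Moreover, (1.1) holds for every sequence of connected graphs with $n\to\infty$ and minimum degree at least $\gamma n$ if and only if $\gamma>\frac1{16}$.*

For the last statement, $\gamma>\frac1{16}$ gives $\lambda\ge n^{-15/2-o(1)}$, while $\gamma\le\frac1{16}$ admits graphs with $\lambda=O(n^{-8})$. With the shallowest oracle of [14], each query has depth $O(\log n)$. For example, depth $n^{1/4+o(1)}$ suffices whenever $\gamma>\frac12$.

**Remark 5.2.** Condition (1.1) compares circuit depth with one particular classical running time. Ngoc and Tuza [15] find an Edwards–Erdős cut classically in time $O(m)$, so Theorem 5.1 does not give a quantum advantage in total work.

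## 6. Comparison to earlier bounds

The classical arguments give some counting information. If $G$ has a perfect matching, then its random orientations and Lemma 2.1 give $\Omega(2^{n/2})$ marked configurations. Theorem 3.3 raises this to the optimal $\Omega(3^{n/2})$ and needs no matching. Once $\delta\to\infty$, Theorem 4.4 raises it to $2^{n-o(n)}$.

Davies and LeBlanc [5] conjectured that $K_{d+1}$ minimizes the normalized antiferromagnetic Ising partition function among $d$-regular graphs. Lee and Seo [11] proved that antiferromagnetic models in general are minimized by cliques. In our notation this gives lower bounds on $\mathbb Ee^{tX}$ for $t>0$, and Theorem 4.4 can be read as a tail counterpart. The partition function inequality alone cannot yield our results. It also holds for disconnected graphs, and a disjoint union of two or more odd cliques has no marked configuration. A lower bound on an exponential moment also does not exclude that the moment comes from rare configurations far above the threshold.

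Recent work on MaxCut shows that graphs far from every disjoint union of cliques have a much larger maximum cut than Edwards's bound guarantees; see Janzer, Tomon, and Yip [10] and the references there. Unions of cliques are also the obstruction in Theorem 4.5. Those results bound the size of the best cut, while Theorem 4.4 counts cuts, including in the graphs that are close to such unions.

## 7. Conclusion

We determined the minimum number of Edwards–Erdős cuts of a connected graph up to a constant factor, and the worst-case exponents for lower thresholds and for dense graphs. These results give the worst-case cost of Fixed-point Grover Search at the corresponding thresholds. We have not optimized the absolute constants. The exact exponential rate for a fixed minimum degree $\delta\ge3$ remains open, as does the question whether the factor $n^{o(1)}$ in Theorem 4.5 can be replaced by a constant for every $\gamma$.
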